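\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[paper=a4paper,top=2cm,left=2cm,right=2cm,bottom=3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\vx}{{\bf x}}
\newcommand{\vy}{{\bf y}}
\newcommand{\vu}{{\bf u}}
\newcommand{\vv}{{\bf v}}
\newcommand{\vw}{{\bf w}}
\newcommand{\vg}{{\bf g}}
\newcommand{\vp}{{\bf p}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sos}{sos}
\DeclareMathOperator{\BSR}{BSR}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Lem}[Thm]{Lemma}

\begin{document}

\title{The Approximate Sum of Squares Rank of Biquadratic Forms and Graphs without Four-Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\BSR_\kappa(m,n)$ be the least $r$ such that every $m\times n$ sum of squares (SOS) biquadratic form lies, at all real points, within a factor $\kappa$ of a sum of $r$ squares of bilinear forms. For $\kappa>1$ put $\Lambda=(\sqrt\kappa+1)^2/(\sqrt\kappa-1)^2$. We prove that $\BSR_\kappa(m,n)$ equals $m\min\{n,\Lambda\}$ up to absolute constant factors, for all $m\ge n\ge2$. If $\kappa$ is fixed, $m/n\to\infty$ and $\log m=o(n)$, we obtain the exact asymptotics $\BSR_\kappa(m,n)=(\Lambda+o(1))m$. In this range the maximum is asymptotically attained by the form $\sum_{(i,j)\in E}x_i^2y_j^2$ of every graph without 4-cycles whose row degrees tend to infinity. These are the forms that give the Zarankiewicz lower bound of Cui, Qi and Xu for the exact SOS rank. For every bipartite graph without 4-cycles, the number of squares needed has order $\sum_v\min\{\deg v,\Lambda\}$.

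\medskip

\textbf{Keywords.} Biquadratic forms, approximate sos rank, bipartite graphs, Zarankiewicz problem, Gaussian width, resolvents.

\medskip

\textbf{AMS subject classifications.} 11E25, 14P10, 05C35, 60B20, 90C22.
\end{abstract}

\section{Introduction}

Write $[m]=\{1,\dots,m\}$. An $m\times n$ biquadratic form $P(\vx,\vy)$ is a real polynomial that is a quadratic form in each of $\vx\in\R^m$ and $\vy\in\R^n$. It is SOS if it is a sum of squares of bilinear forms, and its sos rank is the length of a shortest such sum. The largest sos rank in size $m\times n$ is denoted by $\BSR(m,n)$.

A bipartite graph $G$ with \emph{rows} $[m]$, \emph{columns} $[n]$ and edge set $E$ defines the \emph{simple} form
\[
P_G(\vx,\vy)=\sum_{(i,j)\in E}x_i^2y_j^2 .
\]
\begin{itemize}
\item Cui, Qi and Xu \cite{CQX26} proved that $P_G$ has sos rank $|E|$ when $G$ is $C_4$-free, that is, has no 4-cycle. So $\BSR(m,n)$ is at least the Zarankiewicz number $z(m,n)$, the largest size of such a graph. They conjectured that no SOS form needs more squares than these forms do.
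\item The conjecture is false: $\BSR(4,3)\ge8>z(4,3)$ by \cite{XCQ26}.
\end{itemize}

The proof in \cite{CQX26} compares coefficients exactly. We ask how much of the lower bound survives when an error is allowed, and whether other forms can then do better.

\begin{Def}
Let $\kappa\ge1$ and let $P$ be SOS. The \emph{approximate sos rank} $\sos_\kappa(P)$ is the least $r$ for which there are bilinear forms $f_1,\dots,f_r$ with
\begin{equation}\label{approx}
P(\vx,\vy)\le\sum_{p=1}^r f_p(\vx,\vy)^2\le\kappa P(\vx,\vy)\qquad\text{for all real }\vx,\vy .
\end{equation}
Its maximum over all $m\times n$ SOS forms is $\BSR_\kappa(m,n)$.
\end{Def}

Thus $\BSR_1=\BSR$. From now on $\kappa>1$, and
\[
\Lambda=\Lambda(\kappa)=\left(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\right)^2 .
\]
Relative error $\varepsilon\in(0,1)$ corresponds to $\kappa=(1+\varepsilon)/(1-\varepsilon)$, for which $\Lambda=(1+\sqrt{1-\varepsilon^2})^2/\varepsilon^2$.

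We prove three results.
\begin{itemize}
\item For every $C_4$-free graph $G$, the number $\sos_\kappa(P_G)$ equals $\sum_v\min\{\deg v,\Lambda\}$ up to absolute constant factors (Theorem \ref{thm:graph}).
\item For all $m\ge n\ge2$, the number $\BSR_\kappa(m,n)$ equals $m\min\{n,\Lambda\}$ up to absolute constant factors (Theorem \ref{thm:order}).
\item If $\kappa$ is fixed, $m/n\to\infty$ and $\log m=o(n)$, then
\[
\BSR_\kappa(m,n)=(\Lambda+o(1))\,m .
\]
Simple forms attain this value, and if $m=o(n^2)$, forms of $C_4$-free graphs do (Theorem \ref{thm:main}).
\end{itemize}
The last statement is the main theorem. For $n\ll m\ll n^2$ and any fixed $\kappa>1$, it says that no SOS form improves on the forms of \cite{CQX26}, even in the leading constant.

Sections 2 to 4 contain preliminaries and earlier work. The upper bound is proved in Section 5. The lower bounds and the main theorem are in Section 6.

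\section{The Gram Matrices of an Approximating Form}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_1$ for the trace norm. Logarithms are natural.

Suppose that \eqref{approx} holds. As in \cite{CQX26}, collect the coefficients of $x_iy_j$ in $f_1,\dots,f_r$ into a vector $\vv_{ij}\in\R^r$, so that
\[
\sum_pf_p^2=\Big|\sum_{i,j}x_iy_j\vv_{ij}\Big|^2 .
\]
The upper inequality in \eqref{approx} makes every $f_p$ vanish at every real zero of $P$. For $P=P_G$ this gives $\vv_{ij}=0$ whenever $(i,j)\notin E$. Each $f_p$ is then a linear combination of the monomials of the edges. Hence $\sos_\kappa(P_G)$ depends only on the abstract graph $G$. In particular, it is unchanged if we delete isolated vertices, or exchange rows and columns in some of the components.

Adding two inequalities of the form \eqref{approx} shows that
\begin{equation}\label{subadd}
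\sos_\kappa(P+P')\le\sos_\kappa(P)+\sos_\kappa(P').
\end{equation}
For a nonzero positive semidefinite matrix $M$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{trace}
\rank M\ge(\tr M)^2/\tr(M^2).
\end{equation}
Finally, $\Lambda$ decreases with $\kappa$, and $\Lambda(\kappa)\,(\kappa-1)^2=(\sqrt\kappa+1)^4$. So for $d\ge1$,
\begin{equation}\label{numeric}
\min\{d,\Lambda\}\left(\frac{\kappa^2}{d}+\frac{(\kappa-1)^2}{4}\right)\le23\quad\text{if }\kappa\le3,
\qquad\quad \Lambda<14\quad\text{if }\kappa\ge3 .
\end{equation}

\section{Existing Bounds and Related Work}

The bound $\BSR(m,n)\ge z(m,n)$ has been strengthened by admitting squares of binomials \cite{QCX26,LQ26}. For four columns, $\BSR(m,4)=8m/3+O(\log\log m)$ \cite{XQ26}. These results concern $\kappa=1$. We know of no earlier determination of $\BSR_\kappa(m,n)$ for $\kappa>1$.

It is well known that approximation can shorten a sum of squares. See \cite{AGKN23} for additive error, and \cite{LW24} for the related problem of reducing the Kraus rank of a quantum channel. Random projections nearly preserve lengths on matrices of low rank \cite{CP11} and on images of polynomial maps \cite{ZK23}. So an upper bound of order $(m+n)\Lambda$, up to logarithmic factors, is available by standard methods. The point of our upper bound is its leading constant, which is uniform over all forms. We use the following theorem.

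\begin{Thm}[Gordon \cite{Go88}]\label{thm:gordon}
Let $K$ be a nonempty subset of the unit sphere of $\R^N$, and let $w(K)=\Ex\sup_{\xi\in K}\langle\vg,\xi\rangle$, where $\vg$ is a standard Gaussian vector. Let $\Phi$ be an $r\times N$ matrix of independent standard Gaussian entries, and let $a_r$ be the mean length of a standard Gaussian vector in $\R^r$. Then
\[
a_r-w(K)\le\Ex\inf_{\xi\in K}|\Phi\xi|\le\Ex\sup_{\xi\in K}|\Phi\xi|\le a_r+w(K).
\]
\end{Thm}

We estimate $w(K)$ by combining the Jacobian in Weyl's tube formula \cite{We39} with a degree bound, in the spirit of Lotz \cite{Lo15}.

Our lower bounds up to constant factors use the classical inequality \eqref{trace}; see \cite{Al09}. The exact constant needs a different argument. It starts from the leave-one-out resolvent method for sample covariance matrices \cite{MP67,SB95}. It then combines the resolvent equations on the two sides of the spectrum, a step suggested by Lehner's formula for spectral edges \cite{Le99}. The function $\Lambda$ is the ratio of the edges of the Marchenko--Pastur law, and it also occurs in the sparsification theorem of \cite{BSS12}. Our sharp lower bound is analogous to the Alon--Boppana type bounds for sparsifiers in \cite{ST18}.

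We also need two variance inequalities \cite[Chapter 3]{BLM13}. A $1$-Lipschitz function of a standard Gaussian vector has variance at most $1$; in particular $a_r\ge\sqrt{r-1}$. If $\vy$ is uniform in $\{\pm1\}^n$ and $\vy^j$ is obtained by changing the sign of $y_j$, then
\begin{equation}\label{ES}
\Var f\le\frac14\,\Ex\sum_{j=1}^n\big(f(\vy^j)-f(\vy)\big)^2 .
\end{equation}

\section{Bipartite Graphs with Small Overlap}

\subsection{Definition and Constructions}

Let $N_i\subseteq[n]$ be the neighbourhood of row $i$, and let $d_i=|N_i|$.

\begin{Def}
Let $0<\eta\le1$. The graph $G$ has \emph{overlap at most $\eta$} if $d_i\ge1/\eta$ for all $i$, and $|N_i\cap N_k|\le\eta d_k$ for all $i\ne k$.
\end{Def}

A $C_4$-free graph whose rows all have degree at least $d$ has overlap at most $1/d$. The next lemma records two standard constructions, from affine lines and from greedy codes.

\begin{Lem}\label{lem:graphs}
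For every $\eta\in(0,1]$ there is $c>0$ such that the following hold for all large $n$.
\begin{itemize}
\item[(a)] If $m\le cn^2$, some $C_4$-free $m\times n$ graph has overlap at most $\eta$.
\item[(b)] If $\log m\le cn$, some $m\times n$ graph has overlap at most $\eta$.
\end{itemize}
\end{Lem}

\begin{proof}
We may delete rows and add isolated columns.

(a) Let $d=\lceil1/\eta\rceil$, and take a prime $p$ with $n/(4d)\le p\le n/d$. For large $n$ we have $p\ge d$. The columns are $[d]\times\mathbb F_p$, and the rows are the $p^2$ sets $\{(t,\alpha t+\beta):t\in[d]\}$ with $\alpha,\beta\in\mathbb F_p$. Two rows share at most one column.

(b) Let $q=\lceil4^{1/\eta}\rceil$ and $d=\lfloor n/q\rfloor$. Regard each word in $[q]^d$ as a $d$-element subset of $[d]\times[q]$. At most $2^dq^{d-\eta d}$ words agree with a given word in at least $\eta d$ places. A greedy choice therefore gives at least $q^{\eta d}/2^d\ge2^d$ words with pairwise agreement less than $\eta d$.
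\end{proof}

\subsection{Connection to Random Matrices}\label{sec:X}

Suppose that $G$ has no isolated row and that \eqref{approx} holds for $P_G$. Let $X(\vy)=\sum_jy_jX_j$ be the $r\times m$ matrix with columns
\[
\vu_i(\vy)=d_i^{-1/2}\sum_{j\in N_i}y_j\vv_{ij}.
\]
After the variables $x_i$ are rescaled, \eqref{approx} says that for all $\vy\in\R^n$,
\begin{equation}\label{loewner}
D(\vy)\preceq X(\vy)^\top X(\vy)\preceq\kappa D(\vy),\qquad
D(\vy)=\diag\Big(d_i^{-1}\sum_{j\in N_i}y_j^2\Big)_{i\in[m]} .
\end{equation}
Now let $\vy$ be uniform in $\{\pm1\}^n$. Put $H=X^\top X$ and
\[
C_i=\Ex\,\vu_i\vu_i^\top=d_i^{-1}\sum_{j\in N_i}\vv_{ij}\vv_{ij}^\top .
\]
Then
\begin{equation}\label{basic}
I\preceq H\preceq\kappa I,\qquad 1\le\tr C_i\le\kappa,\qquad \|C_i\|\le\kappa/d_i .
\end{equation}
The first two statements hold because $D(\vy)=I$ for every sign vector. The third holds because $|\sum_jc_j\vv_{ij}|^2\le\kappa\sum_jc_j^2$ for all real $c_j$. Note that $H\succeq I$ forces $r\ge m$.

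\section{The Upper Bound of $\BSR_\kappa(m,n)$}

\begin{Lem}\label{lem:width}
Let $m\ge n\ge2$, and let $F:\R^m\times\R^n\to\R^N$ be a nonzero bilinear map. Let $K$ be the set of unit vectors $F(\vx,\vy)/|F(\vx,\vy)|$ with $F(\vx,\vy)\neq0$. Then
\[
w(K)\le\sqrt m+7\sqrt{n\log(em/n)}+1 .
\]
\end{Lem}

\begin{proof}
The width of $K$ is the supremum of the widths of its finite subsets. Replacing $F$ by $(F,\tau\,\vx\otimes\vy)$ and letting $\tau\to0$, we may therefore assume that $F$ induces an injective linear map on $\R^m\otimes\R^n$. The nonzero values of $F$ then form a smooth cone $\mathcal C$ of dimension $m+n-1$. Its intersection $K$ with the unit sphere is a compact manifold of dimension $m+n-2$.

Call $\vp\in\mathcal C$ \emph{critical} for $\vg\in\R^N$ if it is a critical point of $|\vg-\vp|^2$ on $\mathcal C$. Equivalently, $\vg-\vp$ is orthogonal to $T_\vp\mathcal C$. If $\max_K\langle\vg,\cdot\rangle=t>0$ is attained at $\xi$, then $t\xi$ is critical. So it suffices to show that critical points of large norm are unlikely.

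\smallskip
\emph{Step 1: the number of critical points.}
For almost every $\vg$, all critical points are nondegenerate \cite[\S6]{Mi63}. For almost every $\vg$ they also lie in the chart $\vp=F(\vx,\vy)$, $\vx\ne0$, $y_n=1$, because the normal spaces over the rest of $\mathcal C$ sweep out a null set.

In this chart they are nonsingular zeros of the gradient of $|\vg-F(\vx,\vy)|^2$. The gradient consists of $m$ polynomials of bidegree at most $(1,2)$ and $n-1$ polynomials of bidegree at most $(2,1)$. By the multihomogeneous B\'ezout theorem \cite{MS87}, the number of isolated complex zeros is at most the coefficient of $\alpha^m\beta^{n-1}$ in $(\alpha+2\beta)^m(2\alpha+\beta)^{n-1}$. Taking $\alpha=1$ and $\beta=n/m$, we bound this coefficient by
\[
(1+2\beta)^m(2+\beta)^{n-1}\beta^{-(n-1)}\le B:=(3e^2m/n)^n .
\]

\smallskip
\emph{Step 2: the distribution of their norms.}
Consider the map $(\xi,\vw,t)\mapsto t\xi+\vw$, where $\xi\in K$, $\vw\perp T_\xi\mathcal C$ and $t>0$. The preimages of $\vg$ correspond to its critical points $t\xi$. The Jacobian is $|\det(tI-A_{\xi,\vw})|$, where $A_{\xi,\vw}$ is the shape operator of $K$ at $\xi$ in the direction $\vw$. Indeed, the differential is the identity in the directions of $t$ and $\vw$, and its block on $T_\xi K$ is $tI-A_{\xi,\vw}$.

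Fixing $\vy$ and varying $\vx$ gives a great sphere of dimension $m-1$ that passes through $\xi$ and lies in $K$. The acceleration of a great circle at $\xi$ is parallel to $\xi$, hence orthogonal to $\vw$. So the quadratic form of $A_{\xi,\vw}$ vanishes on a subspace of codimension $n-1$, and $\rank A_{\xi,\vw}\le2n-2$. With $k=m-n$, it follows that
\[
\det(tI-A_{\xi,\vw})=t^kq_{\xi,\vw}(t),\qquad \deg q_{\xi,\vw}=2n-2 .
\]
For standard Gaussian $\vg$, let $\nu(J)$ be the expected number of critical points with norm in $J$. Since $|t\xi+\vw|^2=t^2+|\vw|^2$, the area formula gives
\begin{equation}\label{area}
\nu(J)=\int\!\!\int_J|q_{\xi,\vw}(t)|\,\omega(t)\,dt\,d\mu(\xi,\vw),\qquad\omega(t)=t^ke^{-t^2/2},
\end{equation}
where $d\mu=(2\pi)^{-N/2}e^{-|\vw|^2/2}\,d\vw\,d\xi$. By Step 1, $\nu((0,\infty))\le B$.

\smallskip
\emph{Step 3: the tail.}
A polynomial $h$ of degree at most $\ell$ satisfies
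\begin{equation}\label{legendre}
|h(s)|\le(\ell+1)^2(4s)^\ell\int_0^1|h|\le(16s)^\ell\int_0^1|h|\qquad(s\ge1).
\end{equation}
To see this, expand $h$ in the Legendre polynomials of $[0,1]$. The one of degree $i$ has squared $L^2$ norm $1/(2i+1)$, is bounded by $1$ on $[0,1]$, and is bounded by $(4s)^i$ at $s\ge1$.

Substitute $t=t(s)=\sqrt k+s\sqrt n$. The derivative of $\log\omega$ vanishes at $\sqrt k$, and its second derivative lies in $[-2,-1]$ to the right of that point. Thus
\[
e^{-ns^2}\le\omega(t(s))/\omega(\sqrt k)\le e^{-ns^2/2}\qquad(s\ge0).
\]
For $s\ge7$ we have $(16s)^2\le e^{s^2/4}$. So for $\sigma\ge7$ and any polynomial $q$ of degree at most $2n$, inequality \eqref{legendre} yields
\[
\int_{t(\sigma)}^\infty|q|\,\omega\,dt
\le e^n\left(\int_\sigma^\infty e^{-ns^2/4}\,ds\right)\int_{t(0)}^{t(1)}|q|\,\omega\,dt
\le e^{n-n\sigma^2/4}\int_0^\infty|q|\,\omega\,dt .
\]
By \eqref{area}, the probability that $\max_K\langle\vg,\cdot\rangle\ge t(\sigma)$ is at most $Be^{n-n\sigma^2/4}$. For $\sigma=7\sqrt{\log(em/n)}$ this is less than $1/2$, so the median of the maximum is at most $t(\sigma)$. The maximum has variance at most $1$, so its mean exceeds its median by at most $1$.
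\end{proof}

\begin{Thm}\label{thm:upper}
For $m\ge n\ge2$ and $\kappa>1$,
\[
\BSR_\kappa(m,n)\le\Lambda\Big(\sqrt m+10\sqrt{n\log(em/n)}\Big)^2\le121\,\Lambda m .
\]
\end{Thm}

\begin{proof}
Write a nonzero SOS form as $P=|F|^2$ with $F$ bilinear, and let $K$ be as in Lemma \ref{lem:width}. Put $W=w(K)+2$ and $r=\lceil\Lambda W^2\rceil+1$, so that $a_r\ge\sqrt\Lambda\,W>W$.

The infimum and the supremum in Theorem \ref{thm:gordon} are $1$-Lipschitz functions of $\Phi$. By Chebyshev's inequality, both lie within $2$ of their means with probability at least $1/2$. For such a matrix $\Phi$,
\[
(a_r-W)^2P\le|\Phi F|^2\le(a_r+W)^2P,\qquad
\frac{a_r+W}{a_r-W}\le\frac{\sqrt\Lambda+1}{\sqrt\Lambda-1}=\sqrt\kappa .
\]
Hence $\sos_\kappa(P)\le r\le\Lambda(W+1)^2$. Now apply Lemma \ref{lem:width}, and use $4\le3\sqrt{n\log(em/n)}$ and $n\log(em/n)\le m$.
\end{proof}

\section{Graphs without Four-Cycles and the Lower Bounds of $\BSR_\kappa(m,n)$}

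\subsection{The Order of Magnitude}

\begin{Thm}\label{thm:graph}
Let $G$ be a $C_4$-free bipartite graph and let $\kappa>1$. Then
\[
\frac1{46}\sum_v\min\{\deg v,\Lambda\}\le\sos_\kappa(P_G)\le121\sum_v\min\{\deg v,\Lambda\},
\]
where $v$ runs over all rows and columns.
\end{Thm}

\begin{proof}
Let $Z$ be the set of vertices of degree at least $\Lambda$. By Theorem \ref{thm:upper}, the form of the subgraph induced on $Z$ needs at most $121\Lambda|Z|$ squares. (This is trivial if one side of that subgraph has at most one vertex.) Each remaining edge meets a vertex outside $Z$ and needs one square. The upper bound follows from \eqref{subadd}.

For the lower bound, delete isolated vertices and use the notation of Section \ref{sec:X}. Put $w_i=\min\{d_i,\Lambda\}$. By the symmetry between rows and columns, it suffices to show that $r\ge\sum_iw_i/23$. If $\kappa\ge3$, this follows from $r\ge m$ and \eqref{numeric}. So let $\kappa\le3$.

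Let $i\ne k$. Since $|N_i\cap N_k|\le1$, the functions $y_jy_l$ with $(j,l)\in N_i\times N_k$ are orthonormal on $\{\pm1\}^n$. Therefore
\[
\Ex H_{ik}^2=\frac1{d_id_k}\sum_{j,l}\langle\vv_{ij},\vv_{kl}\rangle^2=\tr(C_iC_k).
\]
The sum $\sum_{k\ne i}H_{ik}^2$ is at most $\|H-\frac{\kappa+1}2I\|^2\le(\kappa-1)^2/4$. Together with \eqref{basic}, this gives
\[
\sum_{k=1}^m\tr(C_iC_k)\le\frac{\kappa^2}{d_i}+\frac{(\kappa-1)^2}4 .
\]
The $r\times r$ matrix $M=\sum_iw_iC_i$ has trace at least $\sum_iw_i$. Using $2w_iw_k\le w_i^2+w_k^2$ and \eqref{numeric}, we find
\[
\tr(M^2)\le\sum_iw_i^2\sum_k\tr(C_iC_k)\le23\sum_iw_i .
\]
Now apply \eqref{trace}.
\end{proof}

\begin{Thm}\label{thm:order}
For all $m\ge n\ge2$ and $\kappa>1$,
\[
\frac1{207}\,m\min\{n,\Lambda\}\le\BSR_\kappa(m,n)\le121\,m\min\{n,\Lambda\}.
\]
\end{Thm}

\begin{proof}
The upper bound follows from Theorem \ref{thm:upper} and $\BSR(m,n)\le mn$. For the lower bound let $p=\lfloor m/2\rfloor$ and $q=\lfloor n/2\rfloor$. We use a sum of squares of binomials, of the kind considered in \cite{QCX26}:
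\[
P=\sum_{i=1}^p\sum_{j=1}^qZ_{ij}^2,\qquad Z_{ij}=x_iy_j+x_i'y_j' .
\]
This form vanishes at $(\vx,\vx')=(\alpha\vu,\beta\vu)$, $(\vy,\vy')=(\beta\vw,-\alpha\vw)$, for all $\alpha,\beta,\vu,\vw$. Comparing the coefficients of $\alpha^2$, $\alpha\beta$ and $\beta^2$ shows that a bilinear form vanishing at these points is a linear combination of the $Z_{ij}$.

The matrix $Z$ ranges over all $p\times q$ matrices of rank at most two. So \eqref{approx} gives a positive semidefinite operator $M$ on $\R^{p\times q}$, of rank at most $r$, such that
\[
|Z|^2\le\langle Z,MZ\rangle\le\kappa|Z|^2\qquad\text{whenever }\rank Z\le2 .
\]
Split $M$ into $p\times p$ blocks $M_{jl}$ according to the columns of $Z$. Testing on matrices with one nonzero column gives $I\preceq M_{jj}\preceq\kappa I$, and so $r\ge p$. Testing on matrices with two nonzero columns gives $\|M_{jl}\|\le(\kappa-1)/2$ for $j\ne l$. By \eqref{trace},
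\[
r\ge\frac{(pq)^2}{pq\kappa^2+pq^2(\kappa-1)^2/4}=\frac{p}{\kappa^2/q+(\kappa-1)^2/4}.
\]
In both cases of \eqref{numeric} we get $r\ge p\min\{q,\Lambda\}/23$. Finally, $p\ge m/3$ and $q\ge n/3$.
\end{proof}

\subsection{The Exact Constant}

\begin{Thm}\label{thm:sharp}
For every $\kappa>1$ and $\tau>0$ there is $\eta>0$ with the following property. If $G$ has $m$ rows, any number of columns, and overlap at most $\eta$, then
\[
\sos_\kappa(P_G)\ge(\Lambda(\kappa)-\tau)\,m .
\]
\end{Thm}

Let $G$ have overlap at most $\eta$, and keep the notation of Section \ref{sec:X}. Fix $a$ and $b$ with $0<a<1$ and $b>\kappa$. Until the end of the proof of Theorem \ref{thm:sharp}, the constants in $O(\cdot)$ depend only on $a$, $b$ and $\kappa$. The symbol $O_1(t)$ denotes a matrix of trace norm $O(t)$. For $s\in\{a,b\}$ define
\[
\Gamma_s=(sI_m-H)^{-1},\qquad R_s=(I_r-XX^\top/s)^{-1},\qquad
\gamma_{i,s}=\Ex(\Gamma_s)_{ii},\qquad \bar R_s=\Ex R_s .
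\]
By \eqref{basic}, $\|\Gamma_s\|$ and $\|R_s\|$ are $O(1)$ for every sign vector. The entry $(\Gamma_s)_{ii}$ is positive for $s=b$ and negative for $s=a$, and its reciprocal is $O(1)$.

\begin{Lem}\label{lem:var}
For $s\in\{a,b\}$ and every $i$, we have $\Var(\Gamma_s)_{ii}=O(\eta)$.
\end{Lem}

\begin{proof}
We drop the index $s$. By \eqref{loewner} and the bound $d_k\ge1/\eta$ for all rows,
\begin{equation}\label{lip}
\|X({\bf c})\|^2\le\kappa\eta\,|{\bf c}|^2\qquad\text{for all }{\bf c}\in\R^n .
\end{equation}
Fix a sign vector $\vy$, and put $\vw=\Gamma{\bf e}_i$ and $\vw'=X\vw$. Both vectors have length $O(1)$. Changing the sign of $y_j$ changes $H$ by
\[
\Delta=-2y_j(X_j^\top X+X^\top X_j)+4X_j^\top X_j .
\]
The new resolvent $\Gamma'$ satisfies $\Gamma'-\Gamma=\Gamma\Delta\Gamma+\Gamma\Delta\Gamma'\Delta\Gamma$. Hence
\[
|\Gamma'_{ii}-\Gamma_{ii}|\le4|\alpha_j|+O(\beta_j),\qquad
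\alpha_j=\langle\vw',X_j\vw\rangle,\qquad\beta_j=|X_j\vw|^2+|X_j^\top\vw'|^2 .
\]
By \eqref{lip}, each $\beta_j$ is $O(\eta)$, and
\[
\sum_j\alpha_j^2=\max_{|{\bf c}|=1}\langle\vw',X({\bf c})\vw\rangle^2=O(\eta).
\]
The matrices $\sum_jX_j^\top X_j=\Ex X^\top X$ and $\sum_jX_jX_j^\top=\Ex XX^\top$ have norm at most $\kappa$. So $\sum_j\beta_j=O(1)$, and therefore $\sum_j\beta_j^2=O(\eta)$. The lemma follows from \eqref{ES}.
\end{proof}

The next lemma is where we use that two rows share few columns.

\begin{Lem}\label{lem:cavity}
For $s\in\{a,b\}$,
\begin{align}
1/\gamma_{i,s}&=s-\tr(C_i\bar R_s)+O(\sqrt\eta)\qquad(i\in[m]),\label{eq1}\\
\Big(I-\sum_i\gamma_{i,s}C_i\Big)\bar R_s&=I+O_1(m\sqrt\eta).\label{eq2}
\end{align}
\end{Lem}

\begin{proof}
Again we drop the index $s$. Let $Y_i$ be $X$ with column $i$ deleted, and put $R^{(i)}=(I-Y_iY_i^\top/s)^{-1}$. The spectrum of $Y_i^\top Y_i$ lies in $[1,\kappa]$, so $\|R^{(i)}\|=O(1)$ for every sign vector. The Schur complement and Sherman--Morrison formulas give
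\begin{equation}\label{schur}
1/\Gamma_{ii}=s-\vu_i^\top R^{(i)}\vu_i,\qquad
R=R^{(i)}+\Gamma_{ii}R^{(i)}\vu_i\vu_i^\top R^{(i)} .
\end{equation}
Thus $\vu_i^\top R=s\Gamma_{ii}\vu_i^\top R^{(i)}$. Substituting this into $R=I+s^{-1}\sum_i\vu_i\vu_i^\top R$, we get
\begin{equation}\label{sum}
R=I+\sum_i\Gamma_{ii}\,\vu_i\vu_i^\top R^{(i)} .
\end{equation}

Let $\tilde\vy$ be obtained from $\vy$ by setting all coordinates in $N_i$ equal to $1$, and put $\tilde R^{(i)}=R^{(i)}(\tilde\vy)$. This matrix is independent of $\vu_i$. Apply \eqref{loewner} to $\vy-\tilde\vy$, and restrict it to the rows $k\ne i$. This gives
\[
\|Y_i(\vy)-Y_i(\tilde\vy)\|^2\le4\kappa\max_{k\ne i}\frac{|N_i\cap N_k|}{d_k}\le4\kappa\eta .
\]
By the resolvent identity, $\|R^{(i)}-\tilde R^{(i)}\|=O(\sqrt\eta)$. Both $\vu_i\vu_i^\top$ and $C_i$ have trace norm at most $\kappa$, so
\[
\Ex\,\vu_i\vu_i^\top R^{(i)}=C_i\,\Ex\tilde R^{(i)}+O_1(\sqrt\eta)=C_i\,\Ex R^{(i)}+O_1(\sqrt\eta).
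\]
By \eqref{schur}, $R-R^{(i)}=O_1(1)$. Since $\|C_i\|\le\kappa\eta$, we conclude that
\begin{equation}\label{decouple}
\Ex\,\vu_i\vu_i^\top R^{(i)}=C_i\bar R+O_1(\sqrt\eta).
\end{equation}

By Lemma \ref{lem:var}, $\Ex|\Gamma_{ii}-\gamma_i|=O(\sqrt\eta)$, and hence $\Ex(1/\Gamma_{ii})=1/\gamma_i+O(\sqrt\eta)$. To obtain \eqref{eq1}, take expectations in the first identity of \eqref{schur} and use the trace of \eqref{decouple}. To obtain \eqref{eq2}, take expectations in \eqref{sum}, replace each $\Gamma_{ii}$ by $\gamma_i$ at a cost of $O_1(\sqrt\eta)$, and use \eqref{decouple}.
\end{proof}

The matrices $C_i$ are unknown and need not commute. They can nevertheless be eliminated from the equations at $a$ and $b$ taken together.

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Put $g_i=\gamma_{i,b}>0$ and $h_i=-\gamma_{i,a}>0$, and define
\[
U=I+\sum_ih_iC_i,\qquad V=I-\sum_ig_iC_i .
\]
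By \eqref{eq1},
\[
\frac1{ah_i}+\frac1{bg_i}=\tr\left[C_i\Big(\frac{\bar R_a}a-\frac{\bar R_b}b\Big)\right]+O(\sqrt\eta).
\]
Multiply by $h_i+g_i$, which is $O(1)$. By the Cauchy--Schwarz inequality, the left side becomes at least $(a^{-1/2}+b^{-1/2})^2$. Summing over $i$ gives
\begin{equation}\label{key}
m\big(a^{-1/2}+b^{-1/2}\big)^2\le\tr\left[(U-V)\Big(\frac{\bar R_a}a-\frac{\bar R_b}b\Big)\right]+O(m\sqrt\eta).
\end{equation}

By \eqref{eq2}, both $U\bar R_a$ and $V\bar R_b$ equal $I+O_1(m\sqrt\eta)$. Since $U\succeq I$ and $\bar R_b\succeq I$, it follows that
\[
\bar R_a=U^{-1}+O_1(m\sqrt\eta),\qquad V=\bar R_b^{-1}+O_1(m\sqrt\eta).
\]
The matrices $\bar R_a$ and $\bar R_b^{-1}$ have norm $O(1)$. So $\tr(V\bar R_a)=\tr\big((U\bar R_b)^{-1}\big)+O(m\sqrt\eta)$.

As a product of two positive definite matrices, $U\bar R_b$ has positive eigenvalues $\lambda_1,\dots,\lambda_r$. Up to an error $O(m\sqrt\eta)$, the trace in \eqref{key} therefore equals
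\[
\sum_{p=1}^r\left(\frac1a+\frac1b-\frac1{a\lambda_p}-\frac{\lambda_p}b\right)
\le r\left(\frac1a+\frac1b-\frac2{\sqrt{ab}}\right)=r\big(a^{-1/2}-b^{-1/2}\big)^2 .
\]
Hence
\[
r\ge\big(\Lambda(b/a)-O(\sqrt\eta)\big)\,m .
\]
First choose $a$ and $b$ so close to $1$ and $\kappa$ that $\Lambda(b/a)\ge\Lambda(\kappa)-\tau/2$. Then choose $\eta$ so small that the term $O(\sqrt\eta)$ is at most $\tau/2$.
\end{proof}

We can now prove the main theorem.

\begin{Thm}\label{thm:main}
Fix $\kappa>1$. Let $n\to\infty$, and let $m=m(n)\ge n$ satisfy $\log m=o(n)$.
\begin{itemize}
\item[(a)] There are $m\times n$ graphs $G$ with $\sos_\kappa(P_G)\ge(\Lambda-o(1))(m+n)$. If $m=o(n^2)$, they can be chosen $C_4$-free.
\item[(b)] If also $m/n\to\infty$, then
\[
\BSR_\kappa(m,n)=(\Lambda+o(1))\,m .
\]
In this case $\sos_\kappa(P_G)=(1-o(1))\BSR_\kappa(m,n)$ for every sequence of $C_4$-free $m\times n$ graphs whose minimum row degree tends to infinity.
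\end{itemize}
\end{Thm}

\begin{proof}
(a) Fix $\tau\in(0,1/2)$, take $\eta$ from Theorem \ref{thm:sharp}, and put $n_0=\lfloor\tau n\rfloor$. For large $n$, Lemma \ref{lem:graphs} gives an $(m-n_0)\times n_0$ graph and an $(n-n_0)\times n_0$ graph, both of overlap at most $\eta$. They can be taken $C_4$-free if $m=o(n^2)$.

Their disjoint union has overlap at most $\eta$, so its form has approximate sos rank at least $(\Lambda-\tau)(m+n-2n_0)$. Now exchange rows and columns in the second graph. The union becomes an $m\times n$ graph, and by Section 2 the rank is unchanged. Since $\tau$ is arbitrary, (a) follows.

(b) If $m/n\to\infty$, then $n\log(em/n)=o(m)$. Theorem \ref{thm:upper} gives $\BSR_\kappa(m,n)\le(\Lambda+o(1))m$, and (a) gives the reverse inequality. For the graphs in the last statement the overlap tends to zero, so Theorem \ref{thm:sharp} applies to them.
\end{proof}

\medskip

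\noindent\textbf{Conjecture.}
For fixed $\kappa>1$, the formula $\BSR_\kappa(m,n)=(\Lambda+o(1))m$ holds whenever $n\to\infty$ and $m/n\to\infty$, with no upper restriction on $m$.

\medskip

\noindent\textbf{Examples and remarks.}
\begin{itemize}
\item We have $\Lambda(4)=9$. Suppose that $n\ll m\ll n^2$. Then every $m\times n$ SOS form is within a factor $4$ of a sum of $(9+o(1))m$ squares, and some $C_4$-free simple forms need $(9-o(1))m$ squares.

\item The incidence graph of a projective plane of order $q$ has approximate sos rank of order $q^2\min\{q,\Lambda\}$, by Theorem \ref{thm:graph}. Since $z(n,n)=O(n^{3/2})$, the maximum of $\sos_\kappa(P_G)$ over $C_4$-free $n\times n$ graphs has order $n\min\{\sqrt n,\Lambda\}$. So the Zarankiewicz bound keeps its order $n^{3/2}$ for these forms exactly when $\kappa-1=O(n^{-1/4})$. By Theorem \ref{thm:order}, they come within a constant factor of $\BSR_\kappa(n,n)$ exactly when $\kappa-1=\Omega(n^{-1/4})$.

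\item Some upper restriction on $m$ is needed for the examples in Theorem \ref{thm:main}(a). A $C_4$-free graph has at most $m+\binom n2$ edges. In an arbitrary graph, any $2^n$ rows with the same neighbourhood contribute at most $2^n$ squares, by the Hurwitz--Radon identities. So every simple form has sos rank at most $m+n4^n$, and a proof of the conjecture must use forms that are not simple.

\item When $m/n$ stays bounded, Theorem \ref{thm:order} gives the order of $\BSR_\kappa(m,n)$ and Theorem \ref{thm:main}(a) gives a lower bound for its leading constant. We have not determined that constant.
\end{itemize}

\end{document}
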